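# The Local Privacy Cost of a Prescribed Covariance in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally private stochastic gradient methods are asymptotically normal, and Bhowmick, Duchi, Freudiger, Kapoor and Rogers bounded their covariance up to an unspecified constant factor. We determine how large the privacy parameter must be to reach any prescribed covariance matrix. The answer is a closed-form expression in the target, the gradient covariance and the gradient bound. When the bound is measured in the norm of the target, the expression is correct to within a numerical additive constant, in every dimension and at every privacy level. A new unbiased mechanism, which samples an endpoint of a random chord, attains it in one pass without knowledge of the gradient covariance or the Hessian. The matching lower bound holds for fully interactive protocols. As one consequence, a budget $\varepsilon$ proportional to the dimension $d$ retains a fraction $1-e^{-2\varepsilon/d}-o(1)$ of the non-private efficiency in all directions at once, and this fraction is optimal.

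## 1 Introduction

When a model is fit to data held on users' devices, each user can be protected by randomizing their update before it is sent. A mechanism $M$ is *$\varepsilon$-locally differentially private* if $\mathbb P(M(x)\in\cdot)\le e^\varepsilon\,\mathbb P(M(x')\in\cdot)$ for all inputs $x,x'$. We study the statistical cost of this constraint in the problem

$$\operatorname*{minimize}_{\theta\in\mathbb R^d}\ L(\theta):=\mathbb E_P[\ell(\theta;X)].$$

Let $\theta^\star$ be the minimizer, $H=\nabla^2L(\theta^\star)$ and $\Sigma=\operatorname{Cov}(\nabla\ell(\theta^\star;X))$. Without privacy, averaged stochastic gradient descent has asymptotic covariance $H^{-1}\Sigma H^{-1}$ [20].

Bhowmick et al. [5, Section 4.4] privatize the direction of each gradient with their mechanism PrivUnit at level $\varepsilon_1$, and its length at level $\varepsilon_2$. Normalize the gradients to have norm at most one. For $\varepsilon_1\le d$ and $\varepsilon_2\ge\frac32\log\frac{d}{\varepsilon_1\lambda_{\min}(\Sigma)}$, their main theorem bounds the asymptotic covariance by

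$$O(1)\,\frac{d}{\varepsilon_1\wedge\varepsilon_1^2}\,H^{-1}\Big(\Sigma+\frac{\operatorname{tr}\Sigma}{d}I\Big)H^{-1}.\tag{1}$$

This extends the small-$\varepsilon$ theory of Duchi, Jordan and Wainwright [9]. Its order is optimal in the worst case [10]. Asi, Feldman and Talwar [2] later proved that a tuned PrivUnit minimizes the worst-case squared error among unbiased non-interactive protocols for unit vectors. These optimality results concern isotropic problems and a scalar error, and they do not identify which covariance matrices are attainable.

Two other lines of work bear on that question. Duchi and Ruan [11] give instance-specific rates for scalar targets, and Steinberger [22] expresses the efficient variance in one-parameter models through a maximization of Fisher information over all mechanisms (see also [1]). The second line shapes the noise to the geometry of the problem, using general Gaussian noise [18] or linear maps around a base randomizer [15]. Central limit theorems for private stochastic approximation, such as [6], compute the covariance for a given release. To our knowledge, none of this work gives an explicit trade-off between $\varepsilon$ and the whole covariance matrix that is sharp uniformly in the dimension.

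### 1.1 Our approach and results

We fix a target covariance $H^{-1}CH^{-1}$, with $C\succ\Sigma$, and ask for the least $\varepsilon$ that attains it. Throughout, we write

$$N=C-\Sigma,\qquad k=\operatorname{tr}(C^{-1}\Sigma),\qquad s=\operatorname{tr}(N^{-1}\Sigma),\qquad D=\det(I+N^{-1}\Sigma)^{1/2}.$$

For gradients $g$ satisfying $g^\top C^{-1}g\le r^2$, define

$$\Phi=\Phi(\Sigma,C,r):=r^2\,(1+s)\,D.$$

Our main result (Theorem 3) is that, whenever $r^2\ge 2k$, the least privacy parameter $\varepsilon^\star$ that suffices for all such problems satisfies

$$\boxed{\ e^{\varepsilon^\star}-1\ \asymp\ \Phi\vee\sqrt\Phi\ }\tag{2}$$

with numerical constants. In particular, if $\Phi\ge1$, then

$$\varepsilon^\star=\tfrac12\log\det(I+N^{-1}\Sigma)+\log\big(1+\operatorname{tr}(N^{-1}\Sigma)\big)+\log r^2+O(1).$$

The condition $r^2\ge2k$ says that the bound on $g^\top C^{-1}g$ is at least twice its mean. Only the lower bound uses it.

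This improves on (1) in three ways, detailed in Section 4.2.

- Under the hypotheses of (1), every excess covariance $N$ with $\operatorname{tr}(N^{-1}\Sigma)\le c(\varepsilon_1\wedge\varepsilon_1^2)$ is attainable. Either of the two terms of (1) therefore suffices as the price of privacy.
- The unspecified factor is replaced by the optimal leading constant, and the restriction $\varepsilon_1\le d$ disappears.
- For squared error and large $\varepsilon$, the privacy term is $(\operatorname{tr}\Gamma^{1/2})^2/(2\varepsilon)$ to first order, where $\Gamma=H^{-1}\Sigma H^{-1}$. This can be smaller than the trace of (1) by an arbitrarily large factor.

Section 2 gives definitions and Section 3 constructs the mechanism. Section 4 states the limit theorem and its converse. Longer proofs are in the appendices.

### 1.2 Why a determinant appears

The following heuristic is not used in the proofs. Adding $\mathsf N(0,N)$ noise to a $\mathsf N(0,\Sigma)$ gradient transmits $\log D$ nats, as in Gaussian rate-distortion theory [7]. The analogy between privacy and communication [10] then suggests $\varepsilon\approx\log D$.

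Pure privacy asks for more than a bound on mutual information. The likelihood ratio must be bounded for every output, and a user with a zero gradient must sometimes send messages typical of the largest gradients. We meet the first requirement by letting the noise scale depend on the noise draw, so that fluctuations in the likelihood ratio cancel. The factor $r^2(1+s)$ is the combined cost of the two requirements.

## 2 Private protocols and regular estimators

We write $\|v\|$ for the Euclidean norm, $\|v\|_W^2=v^\top Wv$, and $\phi$ for the standard normal density on $\mathbb R^d$. If $s_1,\dots,s_d$ are the eigenvalues of $N^{-1}\Sigma$, then $k=\sum_i s_i/(1+s_i)$ and $D^2=\prod_i(1+s_i)$. Hence

$$k\le s\le k(1+s),\qquad D\le e^{s/2}.\tag{3}$$

Let $\mathcal G\subset\mathbb R^d$ be a known compact set. A *problem over $\mathcal G$* is a pair $(\ell,P)$ with two properties:

- Each $\ell(\cdot;x)$ is convex and differentiable, and all its gradients lie in $\mathcal G$.
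- The risk $L$ has a minimizer $\theta^\star$, its Hessian exists and is Lipschitz near $\theta^\star$, and $H\succ0$.

**Definition 1.** A protocol for $n$ users is *$\varepsilon$-private* if, given the data $x_1,\dots,x_n$, its transcript has a density $\prod_{i\le n}q_i(z,x_i)$ with respect to a fixed measure, where $q_i(z,x)\le e^\varepsilon q_i(z,x')$ for all $i,z,x,x'$.

This covers non-interactive, sequential and fully interactive protocols with public randomness. The factor $q_i$ collects all messages of user $i$, and $\varepsilon$ is that user's total budget. An $\varepsilon$-private estimator is a function of such a transcript.

**Definition 2.** For bounded $f$ with $\mathbb E_Pf=0$, let $dP_{n,f}=(1+f/\sqrt n)\,dP$. Estimators $\hat\theta_n$ are *regular* if, under i.i.d. sampling from $P_{n,f}$, the error $\sqrt n(\hat\theta_n-\theta^\star(P_{n,f}))$ converges in distribution to a law that does not depend on $f$.

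Regularity excludes superefficiency, and it lets us compare upper and lower bounds within one class of estimators.

## 3 A private mechanism with prescribed second moment

### 3.1 Sampling along random chords

Fix a matrix $0\preceq A\prec I$ and a radius $\rho$. Set

$$B=(I-A)^{1/2},\qquad m=\operatorname{tr}A+4,\qquad \tau_0^2=\frac{m}{300(1+\rho^2)}.$$

**Algorithm 1 (chord sampler).** The input is $y$ with $\|y\|\le\rho$. Put $h=1+\|y\|^2$.

1. Draw independent $G\sim\mathsf N(0,I)$ and $E\sim\chi^2_2$. Set $Q=G^\top AG+E+2$ and $\zeta=y^\top BG$.
2. Repeat step 1 until $m/8\le Q\le4m$ and $\zeta^2\le mh$.
3. Let $\tau_-<0<\tau_+$ be the roots of $h\tau^2+2\zeta\tau=Q$. Choose $\tau=\tau_\pm$ with probability $|\tau_\pm|/(\tau_+-\tau_-)$.
4. Return $V=y+BG/\tau$.

The two candidates for $V$ are the ends of a random chord through $y$, and step 3 is unbiased rounding between them. Let $K_y$ denote the law of $V$.

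We first show that step 2 rarely rejects. Before conditioning, $\mathbb EQ=m\ge4$ and $\operatorname{Var}Q=2\operatorname{tr}A^2+4\le2m$. Chebyshev's inequality, Lemma 6 in Appendix B and the Gaussian tail bound give, respectively,

$$\mathbb P(Q>4m)\le\frac2{9m},\qquad \mathbb P\Big(Q<\frac m8\Big)\le 0.3^{m/2}\le\frac{0.36}m,\qquad \mathbb P(\zeta^2>mh)\le\mathbb P(\chi_1^2>m)\le\frac1{4m}.$$

Therefore

$$\mathbb P(\text{accept})\ge1-1/m\ge3/4.\tag{4}$$

#### 3.1.1 Privacy analysis

Define a reference law $\nu$ as follows. Draw $\tau$ from the probability density $\tau_0^2|\tau|^{-3}\mathbf 1\{|\tau|\ge\tau_0\}$, and independently draw $U\sim\mathsf N(0,I)$. Output $U/\tau$ with probability $\tau^2e^{-\tau^2/2}$, which is less than one, and output $0$ otherwise. Then $\nu$ is symmetric, and

$$\int vv^\top d\nu(v)=\mathbb E[e^{-\tau^2/2}]\,I\preceq I.\tag{5}$$

**Lemma 1.** For $\|y\|\le\rho$, we have the inequality of measures $K_y\le 6000\,(1+\rho^2)\det(I-A)^{-1/2}\,\nu$.

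*Proof.* First omit step 2. Put $q=G^\top AG$ and $Q(\tau)=h\tau^2+2\zeta\tau$. Given $G$, the variable $Q$ has density $\frac12e^{-(Q-q-2)/2}$ on $(q+2,\infty)$. At either root, $|Q'(\tau_\pm)|=h(\tau_+-\tau_-)$. This Jacobian cancels the denominator in step 3, so the density of $\tau$ given $G$ is

$$\tfrac12\,h|\tau|\,e^{-(Q(\tau)-q-2)/2}\,\mathbf 1\{Q(\tau)>q+2\}.$$

Let $U=\tau y+BG=\tau V$. Expanding $\|U\|^2$ gives

$$Q(\tau)-q+\|G\|^2=\tau^2+\|U\|^2.$$

Hence the joint density of $(\tau,U)$ is at most $\frac{e}{2\det B}\,h|\tau|\,e^{-\tau^2/2}\phi(U)$.

Now restore step 2. On acceptance, $z=|\zeta|/\sqrt h\le\sqrt m$, and both roots satisfy $\sqrt h\,|\tau|=\sqrt{z^2+Q}\pm z$. Thus

$$\frac m{300}\le\big(\sqrt{9/8}-1\big)^2m\le h\tau^2\le(\sqrt5+1)^2m\le11m.$$

In particular, $|\tau|\ge\tau_0$ and $h|\tau|\le11m/|\tau|$. By (4) and $\frac43\cdot\frac e2\cdot11<20$, the density of $(\tau,U)$ given acceptance is at most

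$$\frac{20m}{\tau_0^2\det B}\cdot\frac{\tau_0^2e^{-\tau^2/2}}{|\tau|}\,\phi(U)\,\mathbf 1\{|\tau|\ge\tau_0\}.$$

The first factor equals $6000(1+\rho^2)/\det B$. The image of the remaining density under $(\tau,U)\mapsto U/\tau$ is at most $\nu$. ∎

#### 3.1.2 Bias and variance

**Lemma 2.** The output of Algorithm 1 satisfies

$$\mathbb E[V\mid y]=y,\qquad \operatorname{Cov}(V\mid y)\preceq\frac{1+\|y\|^2}{1+\operatorname{tr}A}\,(I-A).$$

Consequently, if $y$ is random with $\mathbb E[yy^\top]\preceq A$, then $\mathbb E[VV^\top]\preceq I$.

*Proof.* Step 3 gives $\mathbb E[\tau^{-1}\mid G,Q]=0$ and $\mathbb E[\tau^{-2}\mid G,Q]=1/(\tau_+|\tau_-|)=h/Q$. So $V$ is unbiased, and by (4),

$$\operatorname{Cov}(V\mid y)\preceq\frac{mh}{m-1}\,B\,\mathbb E[GG^\top/Q]\,B,$$

where the expectation is taken before conditioning.

In an eigenbasis of $A$, the matrix $\mathbb E[GG^\top/Q]$ is diagonal by sign symmetry. Since $1/Q$ is nonincreasing in $G_i^2$, its entries are at most $\mathbb E[G_i^2]\,\mathbb E[1/Q]$, which is at most $1/(m-2)$ by Lemma 6. Finally,

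$$\frac m{(m-1)(m-2)}\le\frac1{m-3}=\frac1{1+\operatorname{tr}A}.$$

For the last claim, average over $y$ to get $\mathbb E[VV^\top]\preceq A+(I-A)$. ∎

### 3.2 Privatizing vectors in an ellipsoid

Lemma 1 bounds output probabilities from above. To bound them from below we mix in an input-independent component, the device behind randomized response and the "privacy blanket" of [3].

**Algorithm 2 (PrivChord).** The parameters are $0\preceq\Sigma\prec C$ and $r>0$ with $r^2\ge k$. The input is $g$ with $g^\top C^{-1}g\le r^2$.

1. Set $u=(1+s)(r^2\wedge1)$, $\lambda=1/(2u)$ and $p=(1+\lambda)^{-1/2}$.
2. Set $A=p^{-2}C^{-1/2}\Sigma C^{-1/2}$, $\rho=r/p$ and $y=C^{-1/2}g/p$.
3. Draw $V\sim pK_y+(1-p)\nu$ and return $Z=C^{1/2}V$.

Once the matrices have been computed, a call uses an expected constant number of Gaussian vectors and matrix-vector products.

**Proposition 1.** PrivChord is well defined and has the following properties.

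1. It is $\varepsilon$-locally differentially private whenever $e^\varepsilon-1\ge1.5\cdot10^5\,(\Phi\vee\sqrt\Phi)$.
2. $\mathbb E[Z\mid g]=g$. If $g$ is random with $\mathbb E[gg^\top]\preceq\Sigma$, then $\mathbb E[ZZ^\top]\preceq C$.
3. As functions of $(g,\Sigma,C,r)$, the moment $\mathbb E[ZZ^\top\mid g]$ is continuous and $\mathbb E[\|Z\|^4\mid g]$ is locally bounded.

*Proof.* By (3) and $r^2\ge k$, we have $s\le u$, so $\lambda s\le\frac12$. The eigenvalues of $I-A$ are $(1-\lambda s_i)/(1+s_i)$. Hence $A\prec I$, and

$$\det(I-A)^{-1/2}\le(1-\lambda s)^{-1/2}D\le\sqrt2\,D.$$

We also have

$$1+\rho^2\le\tfrac52(r^2\vee1),\qquad \frac p{1-p}=\frac{\sqrt{1+\lambda}+1}{\lambda}\le4u+\sqrt{2u}.$$

Let $K$ be the constant multiplying $\nu$ in Lemma 1. For every input, the law of $V$ lies between $(1-p)\nu$ and $(1-p+pK)\nu$. So it suffices that $e^\varepsilon-1$ be at least

$$\frac{pK}{1-p}\le1.15\cdot10^5\,(r^2\vee1)\,D\,(u\vee\sqrt u).$$

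If $u\ge1$, then $(r^2\vee1)Du=\Phi$. If $u<1$, then $r<1$, $s<1$ and $\Phi=uD$, so $D\sqrt u=\sqrt{D\Phi}\le e^{1/4}\sqrt\Phi$. This proves part 1.

For part 2, $\mathbb E[Z\mid g]=pC^{1/2}y=g$. Moreover $\mathbb E[yy^\top]\preceq A$, so Lemma 2 and (5) give $\mathbb E[VV^\top]\preceq I$.

For part 3, both mixture components satisfy $\|V\|\le\rho+\|G\|/\tau_0$, where $G$ is standard normal, possibly conditioned on an event of probability at least $3/4$. This bounds the fourth moment. The second moment of $K_y$ is $yy^\top+hB\,\mathbb E[GG^\top/Q\mid\text{accept}]\,B$. It is continuous by dominated convergence, because $Q\ge2$ and the boundary of the acceptance event has probability zero. The moment (5) is continuous in $\tau_0$. ∎

## 4 Asymptotic analysis

The best target usually depends on the unknown $\Sigma$ and $H$. We therefore allow any measurable *target rule* $\mathsf C(\Sigma,H)$, and estimate its arguments from a vanishing fraction of the users, as in the two-stage procedures of [11, 22]. Take stepsizes $\eta_t\propto t^{-\beta}$ with $\beta\in(\frac12,1)$.

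*Pilot users.* Pilot user $j$ holds $X'_j$, receives a point $\vartheta_j$ and computes $g_j=\nabla\ell(\vartheta_j;X_j')$. The user releases the bounded tuple

$$\Big(g_j,\ \ g_jg_j^\top,\ \ \big(\nabla\ell(\vartheta_j+j^{-1/4}e_i;X'_j)\big)_{i\le d}\Big)$$

through the $\varepsilon$-private Laplace mechanism [12]. The server obtains $\vartheta_{j+1}$ by a gradient step with the noisy $g_j$ and stepsize $\eta_j$. It estimates $\Sigma$ by averaging the noisy outer products, and $H$ by averaging the noisy difference quotients. Both estimates are projected onto the positive semidefinite cone.

*Main users.* At step $t$, let $\hat\Sigma,\hat H$ be the estimates from the first $\lceil\sqrt t\rceil$ pilot users. Put

$$\hat C=\mathsf C(\hat\Sigma,\hat H),\qquad \hat r^2=\operatorname{tr}(\hat C^{-1}\hat\Sigma)\vee\max_{g\in\mathcal G}g^\top\hat C^{-1}g.$$

If $\hat C\succ\hat\Sigma$ and these parameters satisfy the inequality in Proposition 1(1), user $t$ applies PrivChord to $\nabla\ell(\theta_t;X_t)$. Otherwise the user applies the $\varepsilon$-private Laplace mechanism. With $Z_t$ the result, the server sets $\theta_{t+1}=\theta_t-\eta_tZ_t$.

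With $n$ users, take the largest $T$ with $T+\lceil\sqrt T\rceil\le n$ and output $\hat\theta_n=T^{-1}\sum_{t\le T}\theta_t$. Every user sends at most one $\varepsilon$-private message, so privacy holds for all $n$, however inaccurate the pilot estimates are.

**Theorem 1.** Consider a problem over $\mathcal G$. Suppose that $\mathsf C$ is continuous at $(\Sigma,H)$ and that $C:=\mathsf C(\Sigma,H)\succ\Sigma$. Let $r^2=\max_{g\in\mathcal G}g^\top C^{-1}g$ and $\Phi=\Phi(\Sigma,C,r)$. If

$$e^\varepsilon-1\ge e^{12}\,(\Phi\vee\sqrt\Phi),$$

then $\hat\theta_n$ is regular, and

$$\sqrt n(\hat\theta_n-\theta^\star)\xrightarrow{d}\mathsf N(0,H^{-1}C_0H^{-1})\qquad\text{for some }C_0\preceq C.$$

See Appendix A.1 for a proof. The matrix $\Sigma$ may be singular here.

### 4.1 Optimality

The converse allows the gradients to be confined to an arbitrary centered ellipsoid.

**Theorem 2.** There is a numerical constant $c_0>0$ with the following property. Let $H,M\succ0$, $C\succ\Sigma\succ0$ and $\kappa\ge2$. Put

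$$\mathcal G=\{g:g^\top Mg\le\kappa\operatorname{tr}(M\Sigma)\},\qquad W=N^{-1}-C^{-1}\succ0,\qquad \Phi=\Phi(\Sigma,C,\sqrt{\kappa k}).$$

Suppose that $e^\varepsilon-1\le c_0(\Phi\vee\sqrt\Phi)$. Then there is a problem over $\mathcal G$, with Hessian $H$, gradient covariance $\Sigma$ and bounded mean-zero data $X\in\mathbb R^d$, on which all $\varepsilon$-private estimators satisfy

$$\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{\|u\|\le b}\ n\,\mathbb E_{P_{n,u}}\big\|H(\hat\theta_n-\theta^\star(P_{n,u}))\big\|_W^2\ \ge\ \operatorname{tr}(WC).$$

Here $dP_{n,u}=(1+u^\top x/\sqrt n)\,dP$. If the estimators are also regular, and their limit law has second moment $H^{-1}C_0H^{-1}$, then $\operatorname{tr}(WC_0)\ge\operatorname{tr}(WC)$.

See Appendix A.2 for a proof.

Let $\varepsilon^\star(\Sigma,C,\mathcal G)$ be the infimum of the levels $\varepsilon$ at which every problem over $\mathcal G$ with gradient covariance $\Sigma$ has a regular $\varepsilon$-private estimator whose limit law has second moment at most $H^{-1}CH^{-1}$.

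**Theorem 3.** Let $C\succ\Sigma\succ0$ and $r^2\ge2k$, and let $\mathcal G=\{g:g^\top C^{-1}g\le r^2\}$. With $\Phi=\Phi(\Sigma,C,r)$,

$$c_0\,(\Phi\vee\sqrt\Phi)\ \le\ e^{\varepsilon^\star(\Sigma,C,\mathcal G)}-1\ \le\ e^{12}\,(\Phi\vee\sqrt\Phi).$$

If instead $\mathcal G$ is the Euclidean ball of radius $r_{\max}$, with $r_{\max}^2\ge2\operatorname{tr}\Sigma$, then the lower bound holds with $r^2=r_{\max}^2/\lambda_{\max}(C)$ and the upper bound holds with $r^2=r_{\max}^2/\lambda_{\min}(C)$.

*Proof.* The upper bounds are Theorem 1 with the constant rule $\mathsf C\equiv C$.

For the lower bounds, take $(M,\kappa)=(C^{-1},r^2/k)$ in the first case and $(M,\kappa)=(I,r_{\max}^2/\operatorname{tr}\Sigma)$ in the second. In the second case $\kappa k\ge r_{\max}^2/\lambda_{\max}(C)$. Apply Theorem 2 to the target $(1+\delta)C$. Its weight matrix is positive definite, so its conclusion excludes $C_0\preceq C$. Now let $\delta\downarrow0$. ∎

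### 4.2 Consequences and comparison with earlier mechanisms

We first ask for the same relative efficiency $\alpha\in(0,1)$ in every direction, that is, for the covariance $\alpha^{-1}H^{-1}\Sigma H^{-1}$.

**Corollary 1.** Let $\Sigma\succ0$ and $\mathcal G=\{g:g^\top\Sigma^{-1}g\le\kappa d\}$ with $\kappa\ge2$. Uniformly over $d$, $\kappa$ and $\alpha\in[1/d,1)$,

$$\varepsilon^\star(\Sigma,\Sigma/\alpha,\mathcal G)=\frac{d+2}2\log\frac1{1-\alpha}+2\log(\alpha d)+\log\kappa+O(1).$$

*Proof.* For every $\alpha\in(0,1)$ we have $\Phi=\kappa\alpha d\,(1+\alpha(d-1))\,(1-\alpha)^{-(d+2)/2}$. If $\alpha d\ge1$, then $\Phi\ge1$ and $\alpha d\le1+\alpha(d-1)\le2\alpha d$. ∎

Suppose $\log\kappa=o(\varepsilon)$. If $1\ll\varepsilon\ll d$, the optimal efficiency is $(2+o(1))\varepsilon/d$. If $\varepsilon$ is proportional to $d$, it is $1-e^{-2\varepsilon/d}-o(1)$, which is about $86\%$ at $\varepsilon=d$. For $d=1$ and fixed $\kappa$, the formula for $\Phi$ gives $1-\alpha\asymp e^{-2\varepsilon/3}$, the rate of the staircase mechanism [13].

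For the next two results, let $\mathcal G$ be the Euclidean ball of radius $r_{\max}$, as in [5]. Assume $\Sigma\succ0$ and put $\chi=r_{\max}^2/\lambda_{\min}(\Sigma)\ge1$. Since $s\ge\lambda_{\min}(\Sigma)/\lambda_{\min}(N)$, the radius in Theorem 1 satisfies $r^2\le\chi s$. By (3),

$$\Phi\le\chi\,s(1+s)e^{s/2}.\tag{6}$$

**Corollary 2.** Let $r_{\max}=1$, and let $\varepsilon_1,\varepsilon_2$ satisfy the hypotheses of (1). At level $\varepsilon=\varepsilon_1+\varepsilon_2$, Theorem 1 applies to every target with $\operatorname{tr}(N^{-1}\Sigma)\le e^{-24}(\varepsilon_1\wedge\varepsilon_1^2)$. In particular, each of the following bounds on the covariance is attainable:

$$H^{-1}\Big(\Sigma+\frac{O(d)}{\varepsilon_1\wedge\varepsilon_1^2}\,\Sigma\Big)H^{-1},\qquad H^{-1}\Big(\Sigma+\frac{O(\operatorname{tr}\Sigma)}{\varepsilon_1\wedge\varepsilon_1^2}\,I\Big)H^{-1}.$$

*Proof.* The hypotheses give $\chi\le e^{\varepsilon_2}$, and (6) gives $\Phi\le\chi se^{2s}$. Hence

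$$e^{12}(\Phi\vee\sqrt\Phi)\le\chi\,\varepsilon_1e^{\varepsilon_1/2}\le\chi(e^{\varepsilon_1}-1)\le e^\varepsilon-1.$$

For the two examples, take $N$ proportional to $\Sigma$ or to $I$. ∎

Finally we optimize the *asymptotic squared error*, the trace of the second moment of the limit law. Recall that $\Gamma=H^{-1}\Sigma H^{-1}$.

**Corollary 3.** Suppose $\varepsilon':=\varepsilon-\log\chi-2\log(1+2\varepsilon)-13>0$. With a suitable target rule, the asymptotic squared error of our estimator is at most

$$\operatorname{tr}\Gamma+\frac{(\operatorname{tr}\Gamma^{1/2})^2}{2\varepsilon'}.$$

Conversely, let $\varepsilon>0$ and $r_{\max}^2\ge2\operatorname{tr}\Sigma$. There is a problem with the given $(\Sigma,H)$ on which every regular $\varepsilon$-private estimator has asymptotic squared error at least

$$\frac12\operatorname{tr}\Gamma+\frac{(\operatorname{tr}\Gamma^{1/2})^2}{2(\varepsilon+c)},$$

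where $c$ is a numerical constant.

*Proof.* For the upper bound, choose $H^{-1}NH^{-1}=\frac{\operatorname{tr}\Gamma^{1/2}}{2\varepsilon'}\,\Gamma^{1/2}$. Then $s=2\varepsilon'$, and (6) gives $\Phi\vee\sqrt\Phi\le e^{\varepsilon-13}$. So Theorem 1 applies.

For the lower bound, let $\gamma_i$ be the eigenvalues of $\Gamma$. Give $H^{-1}NH^{-1}$ the same eigenvectors, and eigenvalues $n_i>0$ solving $n_i(n_i+\gamma_i)=\omega\gamma_i$. Then $W=H^{-2}/\omega$. Choose $\omega$ so that $\log D=\varepsilon+c$.

In Theorem 2 with $M=I$, we have $\Phi\ge2sD\ge4D\log D$ by (3). Its hypothesis therefore holds for a large enough numerical $c$. With $x_i=\log(1+\gamma_i/n_i)$, the error is at least

$$\sum_i(\gamma_i+n_i)=\sum_i\frac{\gamma_i}{1-e^{-x_i}}\ge\sum_i\gamma_i\Big(\frac12+\frac1{x_i}\Big).$$

Since $\sum_ix_i=2(\varepsilon+c)$, the Cauchy–Schwarz inequality finishes the proof. ∎

For $\varepsilon_1\ge1$, the trace of (1) has order $(d\operatorname{tr}\Gamma+\operatorname{tr}\Sigma\operatorname{tr}H^{-2})/\varepsilon_1$. By Cauchy–Schwarz, $(\operatorname{tr}\Gamma^{1/2})^2$ is at most the *smaller* of the two terms in parentheses. The trace of a square root is familiar from centrally private mean estimation [8]. Corollary 3 identifies its coefficient in the local model when the privacy term dominates.

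## 5 Discussion and conclusion

Formula (2) gives the privacy cost of an entire covariance matrix, and a one-pass gradient method attains it. The result has four limitations:

- The lower bound concerns the hardest problem with given $\Sigma$, $H$ and gradient bound. Particular distributions, such as those with few atoms, can be easier.
- With a Euclidean gradient bound and an anisotropic target, our bounds on $\varepsilon^\star$ can differ by $\log(\lambda_{\max}(C)/\lambda_{\min}(C))+O(1)$.
- We have not optimized the numerical constants, and we do not claim a practical advantage over PrivUnit at small $\varepsilon$.
- Proposition 1 is non-asymptotic, but Theorem 1 gives no bound on the number of users needed to approach the limit.

## Appendix A. Technical proofs

### A.1 Proof of Theorem 1

The argument follows the averaging analysis of [20]. Consider any gradient iteration with stepsizes $\eta_t$ and conditionally unbiased gradients of bounded second moment. Its error $\Delta_t=\theta_t-\theta^\star$ satisfies

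$$\mathbb E[\|\Delta_{t+1}\|^2\mid\mathcal F_{t-1}]\le\|\Delta_t\|^2-2\eta_t\langle\nabla L(\theta_t),\Delta_t\rangle+O(\eta_t^2).\tag{7}$$

By the Robbins–Siegmund theorem [21], almost surely $\|\Delta_t\|$ converges and $\sum_t\eta_t\langle\nabla L(\theta_t),\Delta_t\rangle<\infty$. Since $\sum_t\eta_t=\infty$ and the minimizer is unique, $\Delta_t\to0$.

*The pilot.* In particular, $\vartheta_j\to\theta^\star$ almost surely. The conditional means of the noisy outer products and difference quotients therefore converge to $\Sigma$ and $H$. Their conditional variances are $O(j^{1/2})$, and $\sum_jj^{1/2}/j^2<\infty$. The martingale strong law shows that the pilot estimates converge almost surely to $(\Sigma,H)$.

Condition on a pilot sequence for which this convergence holds. The parameters offered to the main users are then deterministic. They converge to $(\Sigma,C,r)$, because $k=\mathbb E\|\nabla\ell(\theta^\star;X)\|_{C^{-1}}^2\le r^2$. Since $1.5\cdot10^5<e^{12}$, all but finitely many main users apply PrivChord.

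By Proposition 1, the $Z_t$ are conditionally unbiased with bounded fourth moments. Hence $\theta_t\to\theta^\star$ almost surely. Let $\xi_t=Z_t-\nabla L(\theta_t)$. Proposition 1(3) and dominated convergence give

$$\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]\to C_0,$$

where $C_0$ is the second moment of PrivChord with parameters $(\Sigma,C,r)$ on the input $\nabla\ell(\theta^\star;X)$. This matrix does not depend on the pilot, and $C_0\preceq C$ by Proposition 1(2).

*Linearization.* Choose a ball around $\theta^\star$ on which $\langle\nabla L(\theta),\theta-\theta^\star\rangle\ge\mu\|\theta-\theta^\star\|^2$ for some $\mu>0$. Fix $t_0$, and let $\mathcal E_t$ be the event that $\theta_{t_0},\dots,\theta_t$ all lie in this ball. By (7), the quantity $v_t=\mathbb E[\|\Delta_t\|^2\mathbf 1_{\mathcal E_t}]$ obeys

$$v_{t+1}\le(1-2\mu\eta_t)v_t+O(\eta_t^2),$$

so $v_t=O(t^{-\beta})$. Also $\mathbb P(\bigcap_t\mathcal E_t)\to1$ as $t_0\to\infty$. Now sum the identity

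$$H\Delta_t=-\xi_t+\frac{\Delta_t-\Delta_{t+1}}{\eta_t}+O(\|\Delta_t\|^2)$$

over $t\le T$. The last terms contribute $O_P(T^{1-\beta})$. After summation by parts, the middle terms contribute $O_P(T^{\beta/2})$. Both are $o_P(\sqrt T)$, and $T/n\to1$, so

$$\sqrt n(\hat\theta_n-\theta^\star)=-H^{-1}T^{-1/2}\sum_{t\le T}\xi_t+o_P(1).$$

*Normality and regularity.* Let $f$ be bounded with mean zero, and put $b_f=\mathbb E[f(X)\nabla\ell(\theta^\star;X)]$. By the martingale central limit theorem, $T^{-1/2}\sum_{t\le T}(\xi_t,f(X_t))$ is asymptotically centered normal, with covariance blocks $C_0$, $b_f$ and $\mathbb Ef^2$. This limit does not depend on the pilot, so it also holds unconditionally.

The log-likelihood ratio of $P_{n,f}^n$ to $P^n$ is $T^{-1/2}\sum_{t\le T}f(X_t)-\frac12\mathbb Ef^2+o_P(1)$. By Le Cam's third lemma [17], under $P_{n,f}$,

$$\sqrt n(\hat\theta_n-\theta^\star)\xrightarrow{d}\mathsf N(-H^{-1}b_f,\ H^{-1}C_0H^{-1}).$$

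The risk under $P_{n,f}$ is convex, with gradient $\nabla L(\theta)+n^{-1/2}\mathbb E[f(X)\nabla\ell(\theta;X)]$. The second term is $O(n^{-1/2})$ uniformly in $\theta$. For large $n$, minimizers therefore exist and lie within $O(n^{-1/2})$ of $\theta^\star$. Expanding the first-order condition gives $\sqrt n(\theta^\star(P_{n,f})-\theta^\star)\to-H^{-1}b_f$. This proves regularity. ∎

### A.2 Proof of Theorem 2

We work in whitened coordinates. Put

$$S=\Sigma^{1/2}N^{-1}\Sigma^{1/2},\qquad\Lambda=I+S,\qquad M_0=\frac{\Sigma^{1/2}M\Sigma^{1/2}}{\operatorname{tr}(M\Sigma)}.$$

Then $\operatorname{tr}S=s$, $\operatorname{tr}(S\Lambda^{-1})=k$, $\det\Lambda=D^2$ and $\operatorname{tr}M_0=1$. The letters $b_0,\dots,b_3$ denote positive numerical constants.

We construct a hard distribution and bound its posterior means one transcript at a time, in the spirit of the linear-programming view of [16]. We then pass to estimation through Fisher information, as in [4].

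**Lemma 3.** There is a symmetric random vector $Y$ with $\mathbb E[YY^\top]=I$ and density at most $b_1\phi$, supported on

$$\Omega=\{y:\ y^\top M_0y\le1.2,\ \ y^\top Sy\ge b_2s\}.$$

*Proof.* Work in an eigenbasis of $M_0$, with eigenvalues $\mu_i$. Let $Y'$ have independent symmetric coordinates. If $\mu_i>10^{-6}$, take $(Y'_i)^2$ uniform on $[0.9,1.1]$. Otherwise take $Y_i'$ standard normal. There are at most $10^6$ coordinates of the first kind, so $Y'$ has density at most $b_0\phi$.

Chebyshev's inequality for the normal coordinates gives $\mathbb P(Y'^\top M_0Y'>1.2)\le2\cdot10^{-4}$. Lemma 6 with $A=S/s$ gives $\mathbb P(Y'^\top SY'<b_2s)\le b_0\sqrt{eb_2}$, which is at most $2\cdot10^{-4}$ for small $b_2$. So $\mathbb P(Y'\notin\Omega)\le4\cdot10^{-4}$.

Consider any $F=\operatorname{tr}(J(Y'Y'^\top-I))$ with $J$ symmetric. Its diagonal part $F_1$ and off-diagonal part $F_2$ are orthogonal in $L^2$. The part $F_1$ is a sum of independent centered variables of kurtosis at most $15$, so $\|F_1\|_4\le2\|F_1\|_2$. For $F_2$ we use Bonami's lemma [19, Corollary 9.6]: a multilinear polynomial of degree two in independent symmetric variables of kurtosis at most $9$ satisfies $\|F_2\|_4\le3\|F_2\|_2$. Thus $\|F\|_4\le\sqrt{13}\,\|F\|_2$, and Hölder's inequality gives $\mathbb E|F|\ge\|F\|_2/13$. Since

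$$\tfrac12\mathbb E|F|=\mathbb EF_+\le\|F\|_2\,\mathbb P(F\ge0)^{1/2},$$

we get $\mathbb P(F\ge0)\ge1/676$, which also holds when $F\equiv0$. Hence

$$\mathbb P(F\ge0,\ Y'\in\Omega)\ge10^{-3}.\tag{8}$$

As $f$ ranges over functions with $0\le f\le10^3\,\mathbf 1_\Omega$, the pairs

$$\big(\mathbb Ef(Y'),\ \mathbb E[f(Y')(Y'Y'^\top-I)]\big)$$

form a convex set, which is compact by weak-* compactness. Suppose it does not contain $(1,0)$. Separation then gives a number $a$ and a form $F$ as above with

$$a>10^3\,\mathbb E[(a+F)_+\mathbf 1_\Omega(Y')].$$

This forces $a>0$, and then contradicts (8). So some $f$ gives the pair $(1,0)$. Replace $f$ by $\frac12(f(y)+f(-y))$, and let $Y$ have density $f$ with respect to the law of $Y'$. ∎

Let $U$ be uniform on $[0.9,1.1]$ and independent of $Y$. Define

$$\psi(x,v)=\|x\|^2-\|x-v\|_\Lambda^2=2x^\top\Lambda v-\|v\|_\Lambda^2-x^\top Sx.$$

**Lemma 4.** For every $v\in\mathbb R^d$,

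$$\mathbb E\big[\psi(\sqrt U\,Y,v)_+\big]\le\frac{b_3\,\|v\|_\Lambda^2}{k(1+s)D}.$$

*Proof.* The function $\psi$ is homogeneous of degree two. Substituting $t=U^{-1/2}$ bounds the left side by

$$12.1\int_{0.9}^{1.1}\mathbb E[\psi(Y,tv)_+]\,\frac{dt}t.$$

The function $x\mapsto D\,\phi(x)e^{\psi(x,tv)/2}$ is the density of $x_t=tv+\Lambda^{-1/2}G$, where $G$ is standard normal. Put $\zeta=v^\top\Lambda^{-1/2}G$ and $q=G^\top S\Lambda^{-1}G$, so that

$$\psi_t:=\psi(x_t,tv)=t^2\|v\|^2+2t\zeta-q.$$

Let $f(z)=z_+e^{-z/2}$. By Lemma 3, the left side is at most $12.1\,b_1J/D$, where

$$J=\mathbb E\int_{0.9}^{1.1}f(\psi_t)\,\mathbf 1\{x_t^\top Sx_t\ge b_2s\}\,\frac{dt}t.$$

It remains to show $J\lesssim\|v\|_\Lambda^2/(k(1+s))$.

*Case 1: $\|v\|_\Lambda^2\ge b_2s/5$.* The set $\{t>0:\psi_t>0\}$ is a half-line. On it,

$$t\,\partial_t\psi_t=t^2\|v\|^2+\psi_t+q\ge\psi_t+q>0.$$

Changing variables to $z=\psi_t$ and using Lemma 6,

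$$J\le\mathbb E\int_0^\infty\frac{ze^{-z/2}}{z+q}\,dz=4\,\mathbb E\frac1{q+\chi_4^2}\le\frac4{k+2}\le\frac{20\|v\|_\Lambda^2}{b_2\,s(k+2)}.$$

By (3), $s(k+2)\ge k(1+s)$.

*Case 2: $\|v\|_\Lambda^2<b_2s/5$.* Where the integrand of $J$ is nonzero, we have $q<t^2\|v\|^2+2t\zeta$, and so

$$b_2s\le x_t^\top Sx_t\le2t^2v^\top Sv+2q\le2t^2\|v\|_\Lambda^2+4t\zeta.$$

Since $t\le1.1$, this forces $\zeta\ge z_0:=b_2s/10$. Then $\|v\|^2\le2\zeta$, so $\psi_t\le5\zeta$ and

$$f(\psi_t)\le1\wedge5\zeta\le\zeta^2\,(z_0^{-2}\wedge5z_0^{-1}).$$

As $\mathbb E\zeta^2\le\|v\|_\Lambda^2$, we obtain $J\lesssim\|v\|_\Lambda^2/(s(1+s))$. Finally, $s\ge k$. ∎

We can now define the hard distribution $P$. Let $p=3/(2\kappa)\le3/4$, and set

$$X=\begin{cases}\sqrt{U/p}\;Y&\text{with probability }p,\\0&\text{otherwise.}\end{cases}$$

Then $X$ is bounded and symmetric, $\mathbb E[XX^\top]=I$, and $X^\top M_0X\le0.88\kappa$. Call a probability density $w$ with respect to $P$ *admissible* if $\sup w\le e^\varepsilon\inf w$, and write $\mu_w=\mathbb E[Xw(X)]$.

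**Lemma 5.** If $c_0$ is small enough, then under the hypothesis of Theorem 2 at least one of the following statements holds.

1. Every admissible $w$ satisfies $\|\mu_w\|_\Lambda^2\le\mathbb E[w(X)X^\top SX]$.
2. Every admissible $w$ satisfies $\|\mu_w\|_\Lambda^2\le s$.

*Proof.* Recall that $\Phi=\kappa k(1+s)D$. Let $\Phi_0=1\vee12b_3$, and take $c_0\le1/(12b_3)$.

Suppose $\Phi\ge\Phi_0$. Then $e^\varepsilon\le\Phi/(6b_3)$. We separate the atom at zero and use $w\le e^\varepsilon w(0)$, homogeneity and Lemma 4:

$$\begin{aligned}\|\mu_w\|_\Lambda^2-\mathbb E[wX^\top SX]&=\mathbb E[w(X)\psi(X,\mu_w)]\\&\le w(0)\Big(-(1-p)\|\mu_w\|_\Lambda^2+e^\varepsilon\,\mathbb E\big[\psi(\sqrt U\,Y,\sqrt p\,\mu_w)_+\big]\Big)\\&\le w(0)\,\|\mu_w\|_\Lambda^2\Big(-\frac14+\frac{\kappa p}6\Big)=0.\end{aligned}$$

This is statement 1.

Suppose $\Phi<\Phi_0$. Then $s\le\Phi_0$ and $D\le e^{\Phi_0/2}$ by (3), and $(e^\varepsilon-1)^2\le c_0^2\Phi_0\Phi$. We have $|w-1|\le e^\varepsilon-1$, and $\mathbb E|v^\top X|\le\sqrt p$ for unit vectors $v$. Since $\mathbb EX=0$, it follows that $\|\mu_w\|\le(e^\varepsilon-1)\sqrt p$. Therefore

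$$\|\mu_w\|_\Lambda^2\le(1+s)\,p\,c_0^2\Phi_0\Phi\le\tfrac32c_0^2\,\Phi_0(1+\Phi_0)^2e^{\Phi_0/2}\,k.$$

For a small numerical $c_0$, this is at most $k\le s$. ∎

*Proof of Theorem 2.* Use the distribution $P$ with the Huber-type loss

$$\ell(\theta;x)=\max_{g\in\mathcal G}\Big\{g^\top(\theta-H^{-1}\Sigma^{1/2}x)-\tfrac12g^\top H^{-1}g\Big\}.$$

It is convex and differentiable, and its gradient is the maximizing $g\in\mathcal G$. The vector $\Sigma^{1/2}X$ stays in a compact subset of the interior of $\mathcal G$. So for $\theta$ near zero the gradient is $H\theta-\Sigma^{1/2}X$. The problem therefore has $\theta^\star=0$, Hessian $H$ and gradient covariance $\Sigma$. For bounded $u$ and large $n$, its perturbation has minimizer $\theta^\star(P_{n,u})=H^{-1}\Sigma^{1/2}u/\sqrt n$.

Put $\hat u=\sqrt n\,\Sigma^{-1/2}H\hat\theta_n$. The scaled loss in the theorem equals $\|\hat u-u\|_{W_0}^2$, where

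$$W_0=\Sigma^{1/2}W\Sigma^{1/2}=S-S\Lambda^{-1}=S\Lambda^{-1}S.$$

Also $\operatorname{tr}(WC)=s$. We must show that the risk is asymptotically at least $s$.

*Fisher information.* For a transcript $z$, the function $w_i=q_i(z,\cdot)/\int q_i(z,x)\,dP(x)$ is admissible. Write $\mu_i=\mu_{w_i}$. The score of the transcript with respect to $u$ is

$$\sigma_u=\frac1{\sqrt n}\sum_{i=1}^n\frac{\mu_i}{1+u^\top\mu_i/\sqrt n}=\frac1{\sqrt n}\sum_{i=1}^n\mathbb E_{P_{n,u}}\Big[\frac{X_i}{1+u^\top X_i/\sqrt n}\ \Big|\ z\Big].$$

By Definition 1, the $X_i$ are independent given $z$. Before conditioning, the variables inside the conditional expectations are independent and centered. Together these facts show that distinct summands are orthogonal.

The posterior density of $X_i$ with respect to $P$ is $(1+o(1))w_i$, uniformly in $z$, $i$ and bounded $u$. Moreover, $\mathbb E_{P_{n,u}}[X^\top SX]=s$ by symmetry. Either statement of Lemma 5 now yields

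$$\mathbb E_{P_{n,u}}\|\sigma_u\|_\Lambda^2\le(1+o(1))\,s,\tag{9}$$

uniformly over bounded $u$ and over protocols.

*The van Trees argument* [14]. Fix a smooth prior with finite Fisher information supported on the unit $W_0$-ball, and dilate it by a factor $b$. Let $\tilde u$ be the $W_0$-projection of $\hat u$ onto the dilated ball. On that ball,

$$\|\tilde u-u\|_{W_0}^2\le\|\hat u-u\|_{W_0}^2\wedge4b^2.$$

Let $\sigma$ be the sum of $\sigma_u$ and the score of the prior. Integration by parts gives $\mathbb E[(\tilde u-u)\sigma^\top]=I$, where the expectation includes the prior. By Cauchy–Schwarz,

$$s^2=\big(\mathbb E[(\tilde u-u)^\top S\sigma]\big)^2\le\mathbb E\|\tilde u-u\|_{W_0}^2\cdot\mathbb E\|\sigma\|_\Lambda^2.$$

The two parts of $\sigma$ are orthogonal, and the prior contributes $O(b^{-2})$. With (9), we get

$$\liminf_{n\to\infty}\mathbb E\big[\|\hat u-u\|_{W_0}^2\wedge4b^2\big]\ge\frac{s^2}{s+O(b^{-2})}.$$

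Letting $b\to\infty$ proves the minimax bound. For a regular estimator, bounded convergence shows that the left side is at most $\operatorname{tr}(WC_0)$ for every $b$. This proves the second claim. ∎

## Appendix B. Gaussian quadratic forms

**Lemma 6.** Let $0\preceq A\preceq I$ and $c\ge0$, and let $j\ge0$ be an integer. Put $Q=G^\top AG+\chi_j^2+c$, where $G\sim\mathsf N(0,I)$ and the terms are independent, and suppose $m=\operatorname{tr}A+j+c>0$. Then

$$\mathbb P(Q\le\delta m)\le(\delta e^{1-\delta})^{m/2}\quad\text{for }0<\delta<1,\qquad\text{and}\qquad\mathbb E\frac1Q\le\frac1{m-2}\quad\text{if }m>2.$$

*Proof.* For $t\ge0$ and $a\in[0,1]$, we have $1+2at\ge(1+2t)^a$ and $e^{2ct}\ge(1+2t)^c$. Diagonalizing $A$ gives $\mathbb Ee^{-tQ}\le(1+2t)^{-m/2}$. The first claim is Markov's inequality with $1+2t=1/\delta$. The second follows from $\mathbb E[1/Q]=\int_0^\infty\mathbb Ee^{-tQ}\,dt$. ∎
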